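\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Learned LR Schedules: Sharp Rates for SGD under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A learned scheduler such as MLR-SNet computes the learning rate (LR) of stochastic gradient descent (SGD) from the same minibatches that supply the gradients. Its convergence theorem under the Polyak--\L{}ojasiewicz (PL) condition, however, treats the LRs as deterministic, as do the later and sharper analyses of exponential decay. We determine the worst-case last-iterate error when the LRs depend on the data. For every compact class of schedules, we characterize this error by one deterministic quantity, up to absolute constants in the prefactors and exponents. The LR may depend arbitrarily on past minibatches, and the current minibatch may change it by a relative amount $T^{-1/2}$, where $T$ is the number of iterations. This order cannot be enlarged. For the class used to model MLR-SNet, whose decay factors lie in $[e^{-p/T},e^{-q/T}]$, the existing noise term is at least of order $p^2e^{2(p-q)}/T$. Apart from a term set by the final LR, we show that the exact order is $p/T$ for pre-set schedules, $p^2/(qT)$ for schedules chosen online, and $p(1+p-q)/T$ for schedules chosen in hindsight from all the minibatches. The first two rates hold under the original assumptions. The third uses a uniform noise condition, without which looking one minibatch ahead can prevent convergence. One two-dimensional function attains all three rates.
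\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The accuracy of stochastic gradient descent (SGD) depends strongly on its learning rate (LR) schedule. In practice the schedule is often not fixed before training. It may be lowered when a validation loss stalls, adjusted by hypergradients \cite{franceschi,baydin}, or produced by a neural network. MLR-SNet, proposed by Shu et al.\ \cite{shu}, is of the last kind. It is a recurrent network that reads the current minibatch loss and returns the LR for that minibatch.

Schedules can be divided into three kinds by the information they use. (1) A \emph{pre-set} schedule is fixed in advance. (2) An \emph{online} schedule uses the minibatches seen so far, including the current one. MLR-SNet belongs here. (3) A \emph{hindsight} schedule may use all minibatches of the run. This happens when a schedule is tuned by replaying one minibatch sequence.

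The main theorem of \cite{shu} concerns smooth objectives with the Polyak--\L{}ojasiewicz (PL) property and schedules whose decay factors lie between $(M/T)^{1/T}$ and $(N/T)^{1/T}$. It leaves two issues open. First, its proof takes the LR out of the expectation, so it covers pre-set schedules but not schedules that react to the noise. A reactive schedule biases the update, and it can also shrink the LR just after a bad step, which preserves the damage. Second, the noise term grows like $(N/M)^2\ln^2(T/M)/T$. It deteriorates quickly as the scheduler is given more freedom, and it comes with no lower bound.

We resolve both issues. Our contributions are as follows; see also Table~\ref{tab}.

(1) We characterize the worst-case error of online schedules in an arbitrary compact class (Theorem~\ref{thm:general}). The class may allow abrupt drops, oscillations and restarts. As a consequence, a learned schedule kept in a suitable band attains the optimal noise term, with no logarithm (Corollary~\ref{cor}).

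(2) For the class of \cite{shu}, and under the same assumptions, we replace $(N/M)^2\ln^2(T/M)$ by $\ln^2(T/M)/\ln(T/N)$, and the bound now holds for every online schedule (Theorem~\ref{thm:online}).

(3) Under a uniform noise condition, we bound the expected \emph{supremum} of the error over the whole class. The factor becomes $\ln(T/M)(1+\ln(N/M))$ (Theorem~\ref{thm:hind}).

(4) We prove matching lower bounds for all three kinds of schedules (Theorem~\ref{thm:lower}). We also show that the restriction on the current minibatch and the uniform noise condition cannot be dropped (Theorem~\ref{thm:limits}).

\begin{table}[h]
\centering
\caption{Order of the noise term in units of $L\sigma/(\mu^2T)$, with $p=\ln(T/M)\ge q=\ln(T/N)$ and $N=O(1)$. For \cite{li,jiang}, only the dependence on $T$ is shown.}\label{tab}
\begin{tabular}{l|l|c|c}
\toprule
Result & Schedules covered & Upper bound & Lower bound\\
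\midrule
Li et al.\ \cite{li} & pre-set exponential decay & $\ln^2T$ & --\\
Jiang et al.\ \cite{jiang} & pre-set exponential decay & $\ln T$ & --\\
Shu et al.\ \cite{shu} & pre-set, class (\ref{eq:class}) & $p^2e^{2(p-q)}/(1-e^{q-p})$ & --\\
\midrule
Theorems \ref{thm:online}, \ref{thm:lower} & pre-set, class (\ref{eq:class}) & $p$ & $p$\\
Theorems \ref{thm:online}, \ref{thm:lower} & online, class (\ref{eq:class}) & $p^2/q$ & $p^2/q$\\
Theorems \ref{thm:hind}, \ref{thm:lower} & hindsight, class (\ref{eq:class}), under (A4) & $p(1+p-q)$ & $p(1+p-q)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} gives the setting. Section~\ref{sec:main} states the convergence rates. Section~\ref{sec:further} examines their tightness and their assumptions, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

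\textbf{Pre-set schedules under the PL condition.} Karimi et al.\ \cite{karimi} gave an $O(1/T)$ rate for SGD on PL functions. Khaled and Richt\'arik \cite{khaled} combined it with exponential decay of the initial error, using a constant LR followed by a harmonic one that depends on the PL constant. Masiha et al.\ \cite{masiha} proved that the resulting noise term is minimax optimal for bounded-variance gradient oracles. Li et al.\ \cite{li} showed that exponential decay achieves $O(\ln^2T/T)$ without knowing the PL constant, and the analysis in \cite{shu} proceeds along similar lines. Wang et al.\ \cite{wangstep} removed one logarithm under strong convexity, and Jiang et al.\ \cite{jiang} did so under the PL condition. The rate $O(\ln T/T)$ for a fixed exponential schedule is therefore not new. Our subject is the dependence of the schedule on the data.

\textbf{Banded and random schedules.} Wang and Yuan \cite{wangyuan} and Wang and Johansson \cite{wangjoh} analyze deterministic LRs that vary between two boundary curves. Dereich et al.\ \cite{dereich} develop an asymptotic theory for predictable random LRs, which cannot see the current minibatch. Ou et al.\ \cite{ou} give almost sure lower bounds for predictable LRs, driven by rare large noise values. Dependence on the current minibatch has mostly been studied for particular rules. Li and Orabona \cite{liorabona} point out the bias that it causes, and Ward et al.\ \cite{ward} control this bias for AdaGrad by comparison with a predictable LR. Vaswani et al.\ \cite{vaswani} show that exponential decay with a stochastic line search may converge only to a neighborhood of the solution. We know of no earlier matching bounds over a whole class of data-dependent schedules under the PL condition.

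\textbf{Proof techniques.} We borrow the comparison with a predictable LR from \cite{ward}. Grouping iterations into windows of fixed total step length is classical in stochastic approximation; see \cite{tadic,qiu} for its use with \L{}ojasiewicz inequalities. Rare large noise values are a standard device for lower bounds \cite{arjevani,ou}. To these we add three ingredients: a potential based on the worst admissible continuation of a schedule, a multiscale cover that serves the windows of all schedules at once, and a staircase-shaped PL function that is hard for every schedule.

\section{Data-Dependent LR Schedules}\label{sec:setup}

We minimize $f:\R^d\to\R$, with $f^*=\inf f>-\infty$, by
\begin{equation}
w_{t+1}=w_t-\alpha_tv_t,\qquad t=1,\dots,T,
\end{equation}
from a deterministic point $w_1$. Write $\delta_t=f(w_t)-f^*$, and let $\delta_1\le\Delta$. The $\sigma$-field $\cF_t$ contains everything observed up to and including iteration $t$, such as $v_t$, the minibatch loss and any validation data. Put $\E_t=\E[\,\cdot\mid\cF_{t-1}]$. The assumptions are those of \cite{shu}.

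(\textbf{A1}) $\nabla f$ is $L$-Lipschitz.

(\textbf{A2}) $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$, where $0<\mu\le L$.

(\textbf{A3}) $\E_tv_t=\nabla f(w_t)$ and $\E_t\|v_t-\nabla f(w_t)\|^2\le\kappa\|\nabla f(w_t)\|^2+\sigma$, where $\kappa,\sigma\ge0$.

Throughout, $T\ge64$ and $0<\alpha_0\le(L(1+\kappa))^{-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{The Existing Guarantee}

Shu et al.\ model the output of MLR-SNet by the class $\cD$ of all schedules with
\begin{equation}\label{eq:class}
\alpha_t=\alpha_{t-1}\beta_t,\qquad a\le\beta_t\le b,\qquad a=e^{-p/T},\quad b=e^{-q/T},
\end{equation}
where $p=\ln(T/M)$ and $q=\ln(T/N)$. Any scheduler can be kept in $\cD$ by clipping its output to $[a\alpha_{t-1},b\alpha_{t-1}]$. For $\alpha_0=(L(1+\kappa))^{-1}$, $M<N$ and $K\ge1/a$, Theorem 1 of \cite{shu} reads
\begin{equation}\label{eq:old}
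\E\delta_{T+1}\le\Delta\exp\Big(-\frac{\mu\alpha_0(T-M)}{Kp}\Big)
+\frac{L\sigma}{\mu^2T}\cdot\frac{K^2C(M)\,p^2(N/M)^2}{e^2(1-M/N)},
\qquad C(M)=\exp\Big(\frac{\mu\alpha_0M}{Kp}\Big).
\end{equation}
We have restored a factor $L\sigma/2$ that appears in their proof but not in their statement. Since $e^x\ge1+x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:oldlarge}
K^2C(M)\,p^2(N/M)^2\ \ge\ p^2(N/M)^2+\tfrac12(\mu\alpha_0N)^2 .
\end{equation}
So (\ref{eq:old}) does not tend to zero if $p>\sqrt T$ or $q<1$. Whenever we discuss $\cD$, we therefore assume
\[
1\le q\le p\le\sqrt T .
\]

\subsection{Formulation of Online Schedules}

A schedule is \emph{online} if each $\alpha_t$ is $\cF_t$-measurable. It is \emph{$\epsilon$-sensitive} if, in addition, there are $\cF_{t-1}$-measurable $u_t\in[0,\alpha_0]$ with
\[
(1-\epsilon)u_t\le\alpha_t\le u_t .
\]
This limits only the influence of the current iteration. Every predictable schedule with values in $[0,\alpha_0]$ is $0$-sensitive. Every online schedule in $\cD$ is $\epsilon$-sensitive with $u_t=b\alpha_{t-1}$ and $\epsilon=1-a/b\le T^{-1/2}$.

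Let $\cS\subset[0,\alpha_0]^T$ be a nonempty compact class, and write $S_t(\alpha)=\sum_{i=t}^T\alpha_i$. For $\alpha\in\cS$ define
\[
R_t(\alpha)=\min\big\{S_t(\alpha'):\ \alpha'\in\cS,\ \ \alpha'_i=\alpha_i\text{ for }i<t,\ \ \min(\alpha_t,\alpha_t')\ge(1-\epsilon)\max(\alpha_t,\alpha'_t)\big\}.
\]
This is the total step length that is sure to remain, however the scheduler reacts to minibatch $t$. Finally, put
\[
\Lambda=\min_{\alpha\in\cS}S_1(\alpha),\qquad V(\nu)=\sup_{\alpha\in\cS}\sum_{t=1}^T\alpha_t^2e^{-\nu R_t(\alpha)} .
\]

\subsection{Formulation of Hindsight Schedules}

If the schedule sees future minibatches, then $w_t$ depends on them, and (\textbf{A3}) no longer describes the noise. In this case we use the following condition.

(\textbf{A4}) $v_t=g(w_t,z_t)$, where the $z_t$ are i.i.d.\ and each $g(\cdot,z)$ is $L$-Lipschitz. The errors $\xi_t(w)=g(w,z_t)-\nabla f(w)$ have mean zero for each $w$, and $\E\sup_w\|\sum_{t=1}^k\xi_t(w)\|^2\le\sigma k$ for all $k\le T$.

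\textbf{Remark.} Under (\textbf{A1}), condition (\textbf{A4}) holds for centered i.i.d.\ additive noise of variance $\sigma$, in any dimension. It also holds for uniform sampling from $n$ component losses that are $L$-smooth and have gradient variance at most $\sigma_0$, with $\sigma=n\sigma_0$. Indeed, let $m_i$ count the draws of component $i$ among $k$ draws, and let $\xi^{(i)}(w)$ be its gradient error. The accumulated error is $\sum_i(m_i-k/n)\xi^{(i)}(w)$. Its squared norm is at most $n\sigma_0\sum_i(m_i-k/n)^2$, and the last sum has mean at most $k$.

\section{Convergence Analysis of Learned LR Schedules}\label{sec:main}

We start with an arbitrary class. Below, $H\ge2$ is the absolute constant from Lemma~\ref{lem:hard}.

\begin{Theorem}\label{thm:general}
Let $\cS\subset[0,\alpha_0]^T$ be nonempty and compact, and let $0\le\epsilon\le T^{-1/2}$. Under (\textbf{A1},\textbf{A2},\textbf{A3}), every $\epsilon$-sensitive schedule with values in $\cS$ satisfies
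\begin{equation}\label{eq:genup}
\E\delta_{T+1}\le3\Delta e^{-\mu\Lambda/2}+4L\sigma V(\mu/2).
\end{equation}
Conversely, let $L\ge4H\mu$. Then the supremum of $\E\delta_{T+1}$ over all such problems and schedules is, already for $d=2$, at least
\begin{equation}\label{eq:genlow}
c\,\big(\Delta e^{-12\mu\Lambda}+L\sigma V(12\mu)\big).
\end{equation}
\end{Theorem}

If $\cS$ has one element, then $R_t=S_t$, and (\ref{eq:genup}) is the usual unrolled PL recursion up to constants. The theorem says that the whole cost of feedback is to replace the step length that actually remains by the step length that is sure to remain. In a band of constant relative width, the two are comparable. This gives the following data-dependent version of the constant-then-harmonic schedule of \cite{khaled}.

\begin{Corollary}\label{cor}
Let $\gamma\ge1$ and $1/\bar\alpha_t=1/\alpha_0+\frac{\mu}{4\gamma}\max(t-T/2,0)$. Under (\textbf{A1},\textbf{A2},\textbf{A3}), every $T^{-1/2}$-sensitive schedule with $\bar\alpha_t/\gamma\le\alpha_t\le\bar\alpha_t$ satisfies
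\[
\E\delta_{T+1}\le3\Delta\exp\Big(-\frac{\mu\alpha_0T}{6\gamma}\Big)+\frac{256\gamma^2L\sigma}{\mu^2T}.
\]
\end{Corollary}

The schedule need not be monotone, and the noise term has the minimax order found in \cite{masiha}. This band depends on $\mu$, whereas $\cD$ does not. For $\cD$ we have
\[
\Lambda=\alpha_0\sum_{t=1}^Ta^t\ge\frac{a\alpha_0(T-M)}{p},
\]
and the noise term is governed by
\[
\Phi_{\rm pre}=p\quad\le\quad\Phi_{\rm on}=\frac{p^2}{q}\quad\le\quad\Phi_{\rm hind}=p(1+p-q).
\]

\begin{Theorem}\label{thm:online}
Under (\textbf{A1},\textbf{A2},\textbf{A3}), every online schedule in $\cD$ satisfies
\[
\E\delta_{T+1}\le3\Delta e^{-\mu\Lambda/2}+\frac{CL\sigma}{\mu^2T}\big(\Phi_{\rm on}+\mu\alpha_0N\big).
\]
For a pre-set schedule, $\Phi_{\rm on}$ can be replaced by $\Phi_{\rm pre}$.
\end{Theorem}

The first term is at most three times that of (\ref{eq:old}) with $K=2/a<3$. By (\ref{eq:oldlarge}), the second term never exceeds an absolute multiple of that in (\ref{eq:old}), and it can be far smaller. For example, take $N=1$ and $M=1/T$, so that the scheduler may end anywhere between $\alpha_0/T^2$ and $\alpha_0/T$. Then (\ref{eq:old}) grows like $T\ln^2T$, while Theorem~\ref{thm:online} gives $O(\ln T/T)$ for every online schedule.

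Next we let the schedule see the whole run. Write $\delta_{T+1}(\alpha)$ for the final error of schedule $\alpha$ on the samples $z_1,\dots,z_T$.

\begin{Theorem}\label{thm:hind}
Under (\textbf{A1},\textbf{A2},\textbf{A4}),
\[
\E\sup_{\alpha\in\cD}\delta_{T+1}(\alpha)\le C\Delta e^{-\mu\Lambda/2}+\frac{CL\sigma}{\mu^2T}\big(\Phi_{\rm hind}+\mu\alpha_0N\big).
\]
\end{Theorem}

The supremum is inside the expectation, so the bound applies to any procedure that selects a member of $\cD$. Although the class has $T$ free parameters, the noise bound exceeds the pre-set one only by a factor $O(1+\ln(N/M))$.

\section{Further Analysis on Learned LR Schedules}\label{sec:further}

\subsection{Tightness of the Three Rates}

Let $\mathcal E_{\rm pre}$, $\mathcal E_{\rm on}$ and $\mathcal E_{\rm hind}$ be the suprema of the left-hand sides in Theorems~\ref{thm:online} and~\ref{thm:hind}, taken over the problems and schedules allowed there.

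\begin{Theorem}\label{thm:lower}
Let $L\ge4H\mu$ and $\mu\alpha_0T\ge p\,(T/N)^{1/4}$. Then, for each $\bullet\in\{{\rm pre},{\rm on},{\rm hind}\}$,
\[
\mathcal E_\bullet\ge c\Delta e^{-12\mu\Lambda}+\frac{cL\sigma}{\mu^2T}\big(\Phi_\bullet+\mu\alpha_0N\big).
\]
\end{Theorem}

The second hypothesis holds whenever $N\ge1$ and $T\ge(\mu\alpha_0)^{-4}$. In the range of the theorem, all three noise terms are thus exact up to absolute constants.

If $N/M$ is bounded, the three rates coincide. In general they differ. For $N=1$ and $p=T^{1/4}$, they are $T^{-3/4}$, $T^{-1/2}/\ln T$ and $T^{-1/2}$, respectively. So a bound that holds for each fixed member of a class can fail by a polynomial factor for a scheduler that chooses within the class. The term $\mu\alpha_0N$ also shows that the scaling $M,N\propto T$ mentioned in \cite{shu} leaves a worst-case error that does not vanish.

\subsection{Why Are the Restrictions Needed?}

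\begin{Theorem}\label{thm:limits}
Let $f(w)=\mu w^2/2$ on $\R$, $w_1=0$ and $\sigma>0$.

(i) Let $0<\epsilon<1$, $u=1/(\mu T)\le\alpha_0$ and $\cS=[(1-\epsilon)u,u]^T$. With symmetric additive noise $\pm\sqrt\sigma$, some $\epsilon$-sensitive schedule in $\cS$ has $\E\delta_{T+1}\ge\epsilon^2\sigma/(60\mu)$.

(ii) Let $a<b$ and $\mu\alpha_0\le1/2$. There are an unbiased oracle $g(w,z_t)$, with i.i.d.\ $z_t$ and $|g(w,z)-f'(w)|^2=\sigma$, and a schedule in $\cD$ whose $\alpha_t$ depends only on $z_1,\dots,z_{t+1}$, such that
\[
\E\delta_{T+1}\ge\frac{\sigma}{4\mu}\big(1-e^{-\mu\Lambda}\big)^2 .
\]
\end{Theorem}

In (i), the right-hand side of (\ref{eq:genup}) with $\Delta=0$ is at most $4L\sigma/(\mu^2T)$. Hence (\ref{eq:genup}) fails, whatever its constants, once $\epsilon\sqrt T\to\infty$. Part (ii) shows that Theorem~\ref{thm:online} does not survive one minibatch of look-ahead, and that (\textbf{A4}) cannot be replaced by a pointwise variance bound alone.

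\section{Conclusion and Discussion}\label{sec:end}

We have determined how much SGD can lose on smooth PL functions when its LR schedule is learned from the data. For online schedules, the loss is described by the step length that is sure to remain. For the class that models MLR-SNet, we found the exact order of the noise term for pre-set, online and hindsight choices.

These are worst-case results. They guarantee that any scheduler confined to the class is safe, and they do not say how much a well-trained one gains. The constants in the exponents are not matched. The lower bounds in Theorems~\ref{thm:general} and~\ref{thm:lower} use a function that is not twice differentiable at one point, and noise whose rare values are of order $\sqrt{\sigma T}$. Smoother objectives or lighter tails may allow better rates. We also leave open whether Theorem~\ref{thm:hind} extends to noise that grows with the gradient.

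\appendices
\section{Proofs of the Convergence Results}

We use two standard consequences of (\textbf{A1}): the descent inequality $f(w+h)\le f(w)+\langle\nabla f(w),h\rangle+\frac L2\|h\|^2$, and the bound $\|\nabla f(w)\|^2\le2L(f(w)-f^*)$.

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of the upper bound]
Write $G=\nabla f(w_t)$ and $\xi=v_t-G$. The LR $\alpha_t$ is within $\epsilon u_t/2$ of the predictable value $(1-\epsilon/2)u_t$. Hence
\[
\delta_{t+1}\le\delta_t-(1-\epsilon)u_t\|G\|^2-(1-\tfrac\epsilon2)u_t\langle G,\xi\rangle+\frac{\epsilon u_t}{2}\|G\|\|\xi\|+\frac{Lu_t^2}{2}\|v_t\|^2 .
\]
The inner product has conditional mean zero. By Young's inequality,
\[
\frac{\epsilon u_t}{2}\|G\|\|\xi\|\le\frac{\epsilon^2}{2L}\|G\|^2+\frac{Lu_t^2}{8}\|\xi\|^2\le\epsilon^2\delta_t+\frac{Lu_t^2}{8}\|\xi\|^2 .
\]
By (\textbf{A3}) and $L(1+\kappa)u_t\le1$,
\[
\E_t\Big[\frac{Lu_t^2}{2}\|v_t\|^2+\frac{Lu_t^2}{8}\|\xi\|^2\Big]\le\frac58u_t\|G\|^2+\frac58L\sigma u_t^2 .
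\]
Since $\epsilon\le1/8$, the total coefficient of $\|G\|^2$ is at most $-u_t/4$. Applying (\textbf{A2}) gives
\begin{equation}\label{eq:step}
\E_t\delta_{t+1}\le e^{\epsilon^2-\mu u_t/2}\delta_t+\tfrac58L\sigma u_t^2 .
\end{equation}

The coefficients in (\ref{eq:step}) are random, so the recursion cannot be unrolled in the usual way. Let $P_t$ be the minimum of $S_t(\alpha')$ over those $\alpha'\in\cS$ that agree with the realized schedule $\alpha$ before $t$ and have $\alpha'_t\in[(1-\epsilon)u_t,u_t]$. This set is compact and contains $\alpha$. The minimum is a lower semicontinuous function of $(\alpha_1,\dots,\alpha_{t-1},u_t)$, so $P_t$ is $\cF_{t-1}$-measurable. Put $P_{T+1}=0$.

Every schedule admissible for $P_{t+1}$ is admissible for $P_t$, and every schedule admissible for $P_t$ is admissible for $R_t(\alpha)$. Therefore
\[
P_t\le u_t+P_{t+1},\qquad P_t\ge R_t(\alpha),\qquad P_1\ge\Lambda .
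\]
Let $X_t=e^{-\mu P_t/2}\delta_t$. Because $\delta_{t+1}\ge0$, the first inequality, (\ref{eq:step}) and $\mu u_t\le1$ give
\[
\E_tX_{t+1}\le e^{-\mu(P_t-u_t)/2}\,\E_t\delta_{t+1}\le e^{\epsilon^2}X_t+\tfrac58e^{1/2}L\sigma u_t^2e^{-\mu P_t/2}.
\]
Take expectations and iterate, using $T\epsilon^2\le1$ and $u_t\le\frac87\alpha_t$:
\[
\E\delta_{T+1}\le e\Delta e^{-\mu\Lambda/2}+\tfrac{40}{49}e^{3/2}L\sigma\,\E\sum_{t=1}^T\alpha_t^2e^{-\mu R_t(\alpha)/2}.
\]
The sum is at most $V(\mu/2)$ on every sample path. This proves (\ref{eq:genup}).
\end{proof}

The lower bound needs a function on which a displacement $x$ costs about $Lx^2$, but is repaired only at rate $\mu$.

\begin{Lemma}\label{lem:hard}
There is an absolute constant $H\ge2$ with the following property. If $L\ge4H\mu$, there is an $f:\R^2\to\R$ that satisfies (\textbf{A1},\textbf{A2}) and $f^*=f(0)=0$, and on which gradient descent with any LRs in $[0,1/L]$ of sum $S$ behaves as follows.

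(a) Started at $(0,y)$, where $f=2\mu y^2$, it ends with $f\ge2\mu y^2e^{-12\mu S}$.

(b) For each $x>0$ there is an $x'\in\{x,2x\}$ such that, started at $(\pm x',0)$, it ends with $f\ge\frac{Lx^2}{8H}e^{-12\mu S}$.
\end{Lemma}

\begin{proof}
Fix a smooth even function $\psi$ on $\R\setminus\{0\}$ that satisfies $\psi(4X)=4\psi(X)$, equals $1$ on $[1,2]$, and rises monotonically from $1$ to $4$ on $[2,4]$. Then $0<\psi(X)\le2|X|$. Fix a smooth compactly supported $\chi:\R\to[0,1]$ with $\chi=1$ on $[-1,1]$ and $|\chi'|\le1/4$. Define
\[
\rho(X,Y)=Y-\psi(X)\chi(Y/X)\ \ (X\ne0),\qquad\rho(0,Y)=Y,\qquad h=\rho^2/2 .
\]
Near any point $(0,Y)$ with $Y\ne0$ we have $\rho=Y$. So $\rho$ is smooth away from the origin, and there $\partial_Y\rho\ge1/2$.

Since $\rho(4X,4Y)=4\rho(X,Y)$, the Hessian of $h$ is invariant under dilation by $4$. It is bounded on the annulus with radii $1$ and $4$, and hence off the origin, by some $H\ge2$. By the same scaling, $h$ and $\nabla h$ vanish at the origin to second and first order. Thus $h$ is $C^1$ and $\nabla h$ is $H$-Lipschitz.

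Put $f(x,y)=h(X,Y)$ with $X=\sqrt{L/H}\,x$ and $Y=2\sqrt\mu\,y$. Condition (\textbf{A1}) follows from $4\mu\le L/H$. Condition (\textbf{A2}) follows from $(\partial_yf)^2=4\mu\rho^2(\partial_Y\rho)^2\ge2\mu f$.

Consider the line $X=0$, where $\rho=Y$, and the rectangles
\[
4^j\le|X|\le2\cdot4^j,\qquad0\le Y\le4^j\qquad(j\in\mathbb Z),
\]
where $\rho=Y-4^j$. On each of these sets $\nabla h=(0,\rho)$. A gradient step on $f$ with LR $\alpha$ therefore keeps $X$ fixed and multiplies $\rho$ by $1-4\mu\alpha\in[1/2,1]$. So each set is invariant, and $f$ is multiplied by $(1-4\mu\alpha)^2\ge e^{-12\mu\alpha}$. This proves (a).

For (b), at least one choice of $x'\in\{x,2x\}$ puts the starting points in such a rectangle. The initial value there is $16^j/2\ge X^2/8\ge Lx^2/(8H)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $f$ from Lemma~\ref{lem:hard}. With no noise, a schedule that attains $\Lambda$, and $2\mu y^2=\Delta$, part (a) gives an error of at least $\Delta e^{-12\mu\Lambda}$.

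For the noise term, start at $w_1=0$ and let $v_t=\nabla f(w_t)+(\zeta_t,0)$. The $\zeta_t$ are i.i.d. They take each of the values $\pm r,\pm2r$ with probability $1/(8T)$ and are zero otherwise, where $r^2=4T\sigma/5$. Their variance is $\sigma$, so both (\textbf{A3}) and (\textbf{A4}) hold. We may assume $\sigma>0$.

Let $\Omega_t$ be the event that $\zeta_t$ is the only nonzero noise value. Suppose that the schedule equals a fixed sequence $\alpha^{(t)}$ on $\Omega_t$. On this event the iterate stays at $0$, jumps to $(-\alpha_t^{(t)}\zeta_t,0)$ at iteration $t$, and then follows gradient descent. Each of the two values of $|\zeta_t|$ occurs together with $\Omega_t$ with probability $\frac1{4T}(1-\frac1{2T})^{T-1}\ge\frac1{8T}$. The events $\Omega_t$ are disjoint, so part (b) with $x=r\alpha_t^{(t)}$ gives
\begin{equation}\label{eq:spike}
\E\delta_{T+1}\ge\frac{L\sigma}{80H}\sum_{t=1}^T\big(\alpha_t^{(t)}\big)^2e^{-12\mu S_t(\alpha^{(t)})}.
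\end{equation}

Now fix $\alpha\in\cS$, and let $\alpha^{(t)}$ attain $R_t(\alpha)$. The scheduler follows $\alpha$ until the first $t$ with $\zeta_t\ne0$, and follows $\alpha^{(t)}$ from that iteration on. It takes values in $\cS$. It is also $\epsilon$-sensitive: take $u_t=\max(\alpha_t,\alpha_t^{(t)})$ if all noise before $t$ was zero, and otherwise let $u_t$ be the LR already determined. Since $\alpha_t^{(t)}\ge\frac78\alpha_t$, taking the supremum of (\ref{eq:spike}) over $\alpha$ gives $cL\sigma V(12\mu)$.

The larger of the two lower bounds is at least half their sum. This proves (\ref{eq:genlow}).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Apply (\ref{eq:genup}) to $\cS=\prod_t[\bar\alpha_t/\gamma,\bar\alpha_t]$, and put $\nu=\mu/(2\gamma)$. Then $\Lambda\ge\alpha_0T/(3\gamma)$ and $\mu R_t(\alpha)/2\ge\nu S_t(\bar\alpha)$. Moreover, $\bar\alpha_t/\bar\alpha_{t+1}\le1+\nu\bar\alpha_t/2\le e^{\nu\bar\alpha_t/2}$. Multiplying these inequalities gives
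\[
\bar\alpha_t^2e^{-\nu S_t(\bar\alpha)}\le\bar\alpha_{T+1}^2\le\Big(\frac{8\gamma}{\mu T}\Big)^2 .
\]
Hence $V(\mu/2)\le64\gamma^2/(\mu^2T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:online}}

The following notation is shared by the proofs of Theorems~\ref{thm:online}--\ref{thm:lower}:
\[
\tau=\frac Tp\ge8,\qquad\alpha_*=\frac1{\mu\tau},\qquad B=\alpha_0b^T=\frac{\alpha_0N}{T},\qquad k_t=\min(\tau,T-t+1).
\]
Note that
\begin{equation}\label{eq:units}
\tau\alpha_*^2=\frac{\alpha_*}{\mu}=\frac{p}{\mu^2T},\qquad\frac B\mu=\frac{\mu\alpha_0N}{\mu^2T}.
\end{equation}
Take $\cS=\cD$ and $\epsilon=1-a/b$. The worst continuation uses the factor $a$ at every remaining step, so $R_t(\alpha)=\alpha_{t-1}\sum_{i=1}^{T-t+1}a^i$. The first $\lceil k_t\rceil$ terms of this sum are at least $e^{-9/8}>1/4$, and $\sum_{i\ge1}a^i\le\tau$. Also $1-a\le1/\tau$. Thus every $\alpha\in\cD$ satisfies
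\begin{equation}\label{eq:basic}
\frac{\alpha_tk_t}{4}\le R_t(\alpha)\le\min\{S_t(\alpha),\ \tau\alpha_{t-1}\},\qquad0\le\alpha_t-\alpha_{t+1}\le\frac{\alpha_t}{\tau}.
\end{equation}

Call $t$ \emph{late} if $T-t+1<\tau$, and \emph{early} otherwise. At late times, $\alpha_t\le\alpha_0b^t\le eB$. For $j\ge0$ let $x_j=\alpha_0e^{-j}$, and let $J_j=\{t:x_{j+1}<\alpha_t\le x_j\}$ be the interval of times spent at \emph{level} $j$. Splitting the sum at $x_j=\alpha_*$ and comparing each part with a geometric series gives
\begin{equation}\label{eq:levels}
\sum_{j\ge0}x_j(x_j+\alpha_*)\,e^{-x_j/(8e\alpha_*)}\le C\alpha_*^2 .
\end{equation}

\begin{proof}
\emph{Online schedules.} By Theorem~\ref{thm:general}, it suffices to bound $V(\mu/2)$. By (\ref{eq:basic}), its $t$-th summand is at most $\alpha_t^2e^{-\mu\alpha_tk_t/8}$. The late times contribute at most
\[
\sum_{k\ge1}\min\Big\{e^2B^2,\frac{C}{\mu^2k^2}\Big\}\le\int_0^\infty\min\Big\{e^2B^2,\frac{C}{\mu^2k^2}\Big\}dk\le\frac{CB}{\mu}.
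\]
At early times $k_t=\tau$. Since $\beta_t\le b$, each level satisfies $|J_j|\le1+T/q\le2T/q$. By (\ref{eq:levels}), the early times contribute at most
\[
\frac{2T}{q}\sum_jx_j^2e^{-x_j/(8e\alpha_*)}\le\frac{CT\alpha_*^2}{q}=\frac{C\Phi_{\rm on}}{\mu^2T}.
\]
Together with (\ref{eq:units}), this proves the first claim.

\emph{Pre-set schedules.} Apply Theorem~\ref{thm:general} to the class $\{\alpha\}$, for which $R_t=S_t$. Summing the last inequality in (\ref{eq:basic}) gives $\alpha_t\le B+S_t/\tau$. Hence $\alpha_te^{-\mu S_t/4}\le B+2\alpha_*$. Since $\alpha_t=S_t-S_{t+1}$, with $S_{T+1}=0$,
\[
\sum_t\alpha_t^2e^{-\mu S_t/2}\le(B+2\alpha_*)\sum_t(S_t-S_{t+1})e^{-\mu S_t/4}\le(B+2\alpha_*)\int_0^\infty e^{-\mu s/4}ds=\frac{4(B+2\alpha_*)}{\mu}.
\]
The second claim follows from (\ref{eq:units}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:hind}}

Fix the samples and a schedule $\alpha\in\cD$. Divide $\{1,\dots,T\}$ into consecutive \emph{blocks}. A block $I$ is closed as soon as $\Gamma_I=\sum_{t\in I}\alpha_t$ reaches $1/(16L)$, and is then called \emph{complete}. Only the last block can be incomplete. The LRs are nonincreasing, so each block either is a singleton or has $L\Gamma_I\le1/8$. In both cases $L\Gamma_I\le1$. Let $s(I)$ be the first index of $I$, and put
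\[
Z_I=\max_{k\in I}\sup_w\Big\|\sum_{t=s(I)}^k\alpha_t\xi_t(w)\Big\| .
\]

\begin{Lemma}\label{lem:path}
On every sample path,
\[
\delta_{T+1}(\alpha)\le C\Delta e^{-\mu\Lambda/2}+CL\sum_IZ_I^2\,e^{-\mu S_{s(I)}(\alpha)/2}.
\]
\end{Lemma}

\begin{proof}
Let $I=\{s,\dots,s'\}$, and write $\Gamma=\Gamma_I$, $Z=Z_I$ and $G=\nabla f(w_s)$. Put $D=\max_{k\in I}\|w_{k+1}-w_s\|$. For $t\in I$,
\[
v_t=G+\xi_t(w_s)+\big(g(w_t,z_t)-g(w_s,z_t)\big),
\]
and the last bracket has norm at most $LD$. If $L\Gamma\le1/8$, it follows that $D\le\Gamma\|G\|+Z+D/8$, so $D\le\frac87(\Gamma\|G\|+Z)$. Consequently
\[
w_{s'+1}=w_s-\Gamma G-E,\qquad\|E\|\le\tfrac17\Gamma\|G\|+\tfrac87Z .
\]
This also holds for a singleton, where $\|E\|\le Z$. The descent inequality and $L\le1/\Gamma$ give
\[
\delta_{s'+1}\le\delta_s-\frac\Gamma2\|G\|^2+\frac{\|E\|^2}{2\Gamma}\le\delta_s-\frac\Gamma4\|G\|^2+\frac{2Z^2}{\Gamma}.
\]
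For a complete block, (\textbf{A2}) now yields $\delta_{s'+1}\le e^{-\mu\Gamma/2}\delta_s+32LZ^2$. For an incomplete block, we use instead
\[
\delta_{s'+1}\le\delta_s+\|G\|D+\tfrac L2D^2\le2\delta_s+LD^2\le3\delta_s+3LZ^2 .
\]
Unroll these inequalities. Since $\mu\Gamma_I\le1$, adding the length of the current block and of the incomplete block to an exponent costs only a constant factor. Finally, $S_1(\alpha)\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hind}]
The blocks depend on the schedule. We bound the sum in Lemma~\ref{lem:path} by a random variable that does not.

\emph{Step 1: a fixed cover.} For every $\alpha\in\cD$, the set $J_j$ lies in the deterministic interval
\[
W_j=\{1\le t\le T:\ \alpha_0a^t\le x_j,\ \alpha_0b^t>x_{j+1}\}=\{1\le t\le T:\ pt/T\ge j,\ qt/T<j+1\}.
\]
For $t\le t'$ in $W_j$ we have $p(t'-t)/T\le(p-q)t'/T+qt'/T-j<p-q+1$. Hence
\begin{equation}\label{eq:W}
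|W_j|\le2\tau(1+p-q).
\end{equation}
Cut $W_j$ into consecutive \emph{cells} of length $n_j=\lceil e/(Lx_j)\rceil$, the last possibly shorter. Note that $n_jx_j\le4/L$. For a cell $Q$ of level $j$, define
\[
Y_Q=\max_{\text{intervals }Q'\subset Q}\ \sup_w\Big\|\sum_{t\in Q'}\xi_t(w)\Big\|,\qquad\omega_Q=\min_{t\in Q}e^{-\mu x_jk_t/(8e)} .
\]
By continuity, the supremum over $w$ can be restricted to a countable dense set. The supremum norms of the partial sums started at the left end of $Q$ form a nonnegative submartingale, and $Y_Q$ is at most twice their maximum. Doob's $L^2$ inequality and (\textbf{A4}) give
\begin{equation}\label{eq:doob}
\E Y_Q^2\le16\sigma|Q| .
\end{equation}

\emph{Step 2: from blocks to cells.} Say that a block $I$ \emph{uses} a cell $Q$ of level $j$ if $I\cap J_j\cap Q\ne\emptyset$. Since $|I\cap J_j|\,x_j/e\le\Gamma_I\le1/L$, a block uses at most two cells of each level. Conversely, the LRs in the interval $J_j\cap Q$ sum to at most $4/L$. All blocks that meet this interval, except the first and the last, are complete and lie inside it. So each cell is used by at most $66$ blocks.

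On any subinterval of $J_j\cap Q$, the LRs are nonincreasing and at most $x_j$. Summation by parts bounds $\sup_w\|\sum\alpha_t\xi_t(w)\|$ on that subinterval by $x_jY_Q$. Let $j_0$ be the level of $s=s(I)$. Summing over the cells used by $I$ and applying the Cauchy--Schwarz inequality,
\[
Z_I^2\le\Big(\sum_{(j,Q)\text{ used by }I}x_jY_Q\Big)^2\le4x_{j_0}\sum_{(j,Q)\text{ used by }I}x_jY_Q^2 .
\]
Take $t\in I\cap J_j\cap Q$. By (\ref{eq:basic}) and $\Gamma_I/\tau\le1/(L\tau)\le\alpha_*$,
\[
x_{j_0}\le e\alpha_s\le e(\alpha_t+\Gamma_I/\tau)\le e(x_j+\alpha_*).
\]
For any $t'\in Q$ we have $|k_t-k_{t'}|\le n_j$, so (\ref{eq:basic}) also gives
\[
S_s\ge S_t\ge\frac{x_jk_t}{4e}\ge\frac{x_jk_{t'}-4/L}{4e}.
\]
Thus $e^{-\mu S_s/2}\le C\omega_Q$. Combining these facts,
\begin{equation}\label{eq:cover}
\sum_IZ_I^2e^{-\mu S_{s(I)}/2}\le C\sum_{j\ge0}x_j(x_j+\alpha_*)\sum_{Q\text{ of level }j}\omega_QY_Q^2 .
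\end{equation}

\emph{Step 3: taking the expectation.} The right-hand side of (\ref{eq:cover}) does not depend on $\alpha$. By (\ref{eq:doob}), its mean is at most
\[
C\sigma\sum_{j\ge0}x_j(x_j+\alpha_*)\sum_{t\in W_j}e^{-\mu x_jk_t/(8e)} .
\]
By (\ref{eq:W}) and (\ref{eq:levels}), the early times contribute at most $C\sigma\tau(1+p-q)\alpha_*^2$.

If $W_j$ contains a late time, then $x_j\le e^2B$. The late part of the inner sum is at most $\min\{\tau,8e/(\mu x_j)\}$. Since $\tau\alpha_*=1/\mu$, multiplying it by $x_j(x_j+\alpha_*)$ gives at most $Cx_j/\mu$. Summing over $x_j\le e^2B$, the late times contribute at most $C\sigma B/\mu$.

The theorem follows from Lemma~\ref{lem:path} and (\ref{eq:units}). The supremum over $\cD$ is measurable because $\delta_{T+1}(\alpha)$ is continuous in $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The term with $\Delta$ follows from Lemma~\ref{lem:hard}(a), as before. For the noise term we use the problem behind (\ref{eq:spike}). Let $U_\bullet$ be the supremum of $\E\delta_{T+1}/(L\sigma)$ on this problem over schedules of kind $\bullet$. Then $U_{\rm pre}\le U_{\rm on}\le U_{\rm hind}$.

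Put $\ell=\ln(\alpha_0/\alpha_*)$. The hypothesis says that $\ell\ge q/4\ge1/4$. Also $B/\alpha_*=e^{\ell-q}$.

\emph{Pre-set schedules.} We show that
\begin{equation}\label{eq:prelow}
U_{\rm pre}\ge c(\alpha_*+B)/\mu .
\end{equation}
If $B\ge\alpha_*$, take $\alpha_t=\alpha_0b^t$ and $n=\lceil1/(\mu B)\rceil$. Then $n-1<\tau\le T$. The last $n$ LRs lie in $[B,eB]$, and their sum is at most $2e/\mu$. So (\ref{eq:spike}) gives $U_{\rm pre}\ge cnB^2\ge cB/\mu$.

If $B<\alpha_*$, then $\ell<q\le p$, and we take $\alpha_t=\alpha_0a^t$. The interval $(\tau(\ell-1/4),\tau\ell]\subset(0,T]$ contains at least $\tau/8$ integers. At each of them, $\alpha_*\le\alpha_t\le e^{1/4}\alpha_*$ and $S_t\le(1+\tau)\alpha_t\le2/\mu$. So $U_{\rm pre}\ge c\tau\alpha_*^2=c\alpha_*/\mu$. This proves (\ref{eq:prelow}).

\emph{Online schedules.} By (\ref{eq:units}) and (\ref{eq:prelow}), it remains to show that $U_{\rm on}\ge c(p/q)\alpha_*/\mu$. This follows from (\ref{eq:prelow}) if $p\le4q$ or $B\ge p\alpha_*$. Otherwise $\ell<q+\ln p\le(1/4+1/e)p$, and so $t_0=\lceil\tau\ell\rceil\le2T/3$.

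Let $\alpha$ use the factor $a$ through iteration $t_0$ and the factor $b$ afterwards. Then $a\alpha_*<\alpha_{t_0}\le\alpha_*$. During the next $\lfloor T/(3q)\rfloor\ge T/(6q)$ iterations we have $\alpha_t\ge\alpha_*/2$ and, by (\ref{eq:basic}), $R_t(\alpha)\le1/\mu$. The scheduler in the proof of Theorem~\ref{thm:general} therefore gives
\[
U_{\rm on}\ge cV(12\mu)\ge\frac{cT\alpha_*^2}{q}=c\,\frac pq\,\frac{\alpha_*}{\mu}.
\]

\emph{Hindsight schedules.} Now the sequences $\alpha^{(t)}$ in (\ref{eq:spike}) can be chosen independently of one another. For each integer $t$ with $T\ell/p\le t\le T\min(1,\ell/q)$, let $\alpha^{(t)}$ use the factor $e^{-\ell/t}\in[a,b]$ for $t$ steps and the factor $a$ afterwards. Then $\alpha_t^{(t)}=\alpha_*$ and $S_t(\alpha^{(t)})\le2/\mu$.

There are at least $\tau\lambda-1$ such integers, where $\lambda=p\min(1,\ell/q)-\ell$. Hence $U_{\rm hind}\ge c(\lambda-1)\alpha_*/\mu$. If $\ell\le q$, then $\lambda=\ell(p-q)/q\ge(p-q)/4$. If $\ell>q$, then $\lambda=p-\ell\ge p-q-B/\alpha_*$. In both cases, adding a multiple of (\ref{eq:prelow}) gives
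\[
U_{\rm hind}\ge c\,\big((1+p-q)\alpha_*+B\big)/\mu .
\]
By (\ref{eq:units}), these are the three stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}

\begin{proof}
(i) Choose $\alpha_t=u$ when the noise is $-\sqrt\sigma$, and $\alpha_t=(1-\epsilon)u$ otherwise. Then
\[
\E w_{t+1}=\Big(1-\frac{1-\epsilon/2}{T}\Big)\E w_t+\frac{\epsilon u\sqrt\sigma}{2}.
\]
Since $(1-1/T)^{T-1}\ge1/e$, we get $\E w_{T+1}\ge\epsilon\sqrt\sigma/(2e\mu)$. Jensen's inequality gives $\E\delta_{T+1}\ge\epsilon^2\sigma/(8e^2\mu)$, and $8e^2<60$.

(ii) Let each sample $z=(z(k))_{k\in\mathbb Z}$ consist of independent uniform signs. Put
\[
g(w,z)=\mu w-\sqrt\sigma\,z(\lfloor w/\eta\rfloor),\qquad\eta=(b-a)\alpha_0a^T2^{-T}\sqrt\sigma/T .
\]
Let $\theta=z_1(0)$. Call iteration $t$ \emph{aligned} if $z_t(\lfloor w_t/\eta\rfloor)=\theta$. Iteration $1$ is aligned. If iterations $1,\dots,t$ are aligned, then
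\[
v_t=\mu w_t-\theta\sqrt\sigma=-\theta\sqrt\sigma\prod_{i=1}^{t-1}(1-\mu\alpha_i),
\]
so $|v_t|\ge2^{-T}\sqrt\sigma$. As $\alpha_t$ ranges over $[a\alpha_{t-1},b\alpha_{t-1}]$, the point $w_{t+1}$ ranges over an interval of length at least $T\eta$. Thus $\lfloor w_{t+1}/\eta\rfloor$ can take at least $T$ values, and these values are determined by $z_1,\dots,z_t$.

With conditional probability at least $1-2^{-T}$, the sample $z_{t+1}$ has sign $\theta$ at one of them. The scheduler then chooses $\alpha_t$ so that iteration $t+1$ is aligned. If this fails, or if $t=T$, it uses the factor $a$ from then on.

All iterations are therefore aligned with probability at least $1-T2^{-T}\ge1/2$. On this event,
\[
\mu|w_{T+1}|=\sqrt\sigma\Big(1-\prod_{t=1}^T(1-\mu\alpha_t)\Big)\ge\sqrt\sigma\,(1-e^{-\mu\Lambda}),
\]
which proves the claim.
\end{proof}

\end{document}
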